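# On the counting threshold for independent sets in hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hard-core model on a hypergraph, an independent set $X$ has weight $\lambda^{|X|}$. Dyer and Greenhill gave a Markov chain for this model which mixes rapidly for $\lambda$ of order $1/\Delta$, where $\Delta$ is the maximum degree. For $k$-uniform hypergraphs, later work reached order $\Delta^{-2/k}$. We locate the threshold for approximate counting to within an absolute constant factor, for every $k$ and all fixed codegree bounds.

Suppose that any $j$ vertices lie in at most $D_j$ edges, where $D_1\ge D_2\ge\cdots$ are fixed, and let $\lambda^*=\min_{j\le k/2}D_j^{-1/(k-j)}$. We give a deterministic approximation scheme for the partition function when $\lambda\le\lambda^*/576$. A known construction shows that there is no such scheme for $32\lambda^*\le\lambda\le1$, unless NP = RP. If only the degree is bounded, the threshold therefore has order $\Delta^{-1/\lceil k/2\rceil}$, which improves the known range polynomially for every odd $k$.

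The method extends to other constraints. For fixed $k,q,\Delta$ with $\Delta\le2^{-5k^2}q^{\lceil k/2\rceil}$, it gives a randomised approximation scheme for the number of $q$-colourings of a $k$-uniform hypergraph. Finally, for 3-uniform hypergraphs of unbounded degree, we show that the insert/delete chain, run while the vertices are added one at a time, is a polynomial-time sampler when $\lambda\le1/(10\sqrt\Delta)$.

## 1 Introduction

A set of vertices in a hypergraph $G=(V,E)$ is *independent* if it contains no edge. The hard-core model gives an independent set $X$ probability $\pi(X)=\lambda^{|X|}/Z(\lambda)$, where $Z(\lambda)$ is the partition function. We wish to know for which $\lambda$ one can approximate $Z(\lambda)$ and sample from $\pi$ in polynomial time.

Dyer and Greenhill [3] studied this question by path coupling. Their chain mixes rapidly for $\lambda\le k/((k-1)\Delta-k)$, where $\Delta$ is the maximum degree and $k$ is the maximum edge size. For graphs the exact threshold is now known [19, 14, 15], and it has order $1/\Delta$. Larger edges are weaker constraints, so one expects to go much further when every edge has $k\ge3$ vertices. The best bounds of which we are aware have order $\Delta^{-2/k}$ (see Section 2). For odd $k$ this is polynomially far from the known hardness results. For $k=3$ the gap is between $\Delta^{-2/3}$ and $\Delta^{-1/2}$.

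We close this gap by a condition on individual edges. Call a nonempty set $S\subseteq V$ *heavy* if
$$w(S)=\sum_{e\in E:\ e\supseteq S}\lambda^{|e\setminus S|}>24^{-k}.$$
Our main result is that, for fixed $k$, $\Delta$ and $\lambda\le1$, the partition function has a deterministic approximation scheme provided that **no edge contains two disjoint heavy sets**. The weights of the heavy sets may be arbitrarily large.

It follows that, in a $k$-uniform hypergraph, only the codegrees of sets of at most $k/2$ vertices affect the order of the threshold. If any $j$ vertices lie in at most $D_j$ edges, where the $D_j$ are fixed and non-increasing, then the threshold in the range $\lambda\le1$ is within an absolute constant factor of
$$\lambda^*=\min_{1\le j\le k/2}D_j^{-1/(k-j)}.\tag{1}$$

There is a reason why percolation arguments stop at $\Delta^{-2/k}$. Take a $\Delta$-regular bipartite graph of large girth, and replace each vertex on one side by a pair of vertices. In the resulting 3-uniform hypergraph, a random vertex set of density $\lambda$ percolates once $\lambda^3\Delta^2$ is large. An occupied pair then affects about $\lambda\Delta$ other particles. However, it is occupied only if all its $\Delta$ neighbours are vacant, which has probability roughly $\exp(-\lambda\Delta)$. Our proof sets these two effects against each other, however the edges overlap.

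The same argument applies to other constraint satisfaction problems. For fixed $k,q,\Delta$, it allows us to approximately count $q$-colourings of $k$-uniform hypergraphs up to degree $2^{-5k^2}q^{\lceil k/2\rceil}$, where order $q^{k/2}$ was known [9]. For $k=3$ this is within a constant factor of the degree at which colourings can cease to exist.

Our constants are not sharp, and for $\lambda=1$ the results of [5] are stronger. The exponents in our running times depend on $\Delta$, except in Theorem 5.1(ii). We do not bound the mixing time of any chain from a worst-case initial state.

In Section 1.1 we review a linear programming method for approximate counting. Section 2 describes earlier results and the hardness construction. The main theorem is proved in Section 3 and extended to general constraints in Section 4. Section 5 concerns the insert/delete chain.

### 1.1 A review of the linear programming method

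Moitra [12] showed how a coupling can be replaced by a linear program, giving a deterministic algorithm. We use a version of his idea in which the unknowns are marginal distributions.

Throughout, $n=|V|$, the parameter $\lambda$ is a positive rational, and edges have between 2 and $k$ vertices. An FPTAS is a deterministic algorithm which approximates a quantity within a factor $1\pm\varepsilon$ in time polynomial in the input size and $\varepsilon^{-1}$. An FPRAS is its randomised analogue.

Let $\Gamma(S)$ be the union of $S$ and all edges which meet $S$, so that $|\Gamma(S)|\le k\Delta|S|$. Two vertices are *neighbours* if they share an edge. Fix a vertex $v$, and call a set *local* if it contains $v$ and is connected under this relation. For fixed $k$ and $\Delta$, the local sets of size at most $L$ can be listed in time $\exp(O(L))$.

A *local distribution of order $L$* specifies, for each local set $U$ with $|U|\le2L$, a probability distribution $\nu_U$ on the independent subsets of $U$. We require that

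- (a) $\nu_U$ is the marginal of $\nu_{U'}$ whenever $U\subseteq U'$,
- (b) $\nu_U(I\cup\{u\})=\lambda\,\nu_U(I)$ whenever $\Gamma(\{u\})\subseteq U$, $u\notin I$ and $I\cup\{u\}$ is independent.

These conditions are linear, and the marginals of $\pi$ satisfy them. Hence some local distribution of order $L$ can be found in time $\exp(O(L))$.

It is convenient to regard a local distribution as a single signed measure. If $S$ lies in a local set $U$ of size at most $L$, then $\nu_U(\{I:I\supseteq S\})$ does not depend on the choice of $U$, by (a). Assign this number to $S$, and assign zero to all other sets. Möbius inversion gives a signed measure $\nu$ on the subsets of $V$ whose marginal on each such $U$ is $\nu_U$. Call an event *small* if it is determined by a local set of size at most $L$. Disjoint unions of small events have nonnegative measure, and we shall use no other events.

## 2 Known results for independent sets in hypergraphs

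Let $\Delta_j$ be the largest number of edges containing a given set of $j$ vertices. A hypergraph is *linear* if $\Delta_2\le1$.

A step of the *insert/delete chain* chooses a vertex $u$ uniformly at random. With probability $1/(1+\lambda)$ it makes $u$ vacant. Otherwise it makes $u$ occupied, provided that the result is independent. The chain is reversible with respect to $\pi$. Its transition matrix is an average of orthogonal projections, so its eigenvalues are nonnegative.

Much of the work following [3] concerns $\lambda=1$; see [2, 1]. Hermon, Sly and Zhang [5] proved that the insert/delete chain then mixes rapidly on $k$-uniform hypergraphs with $\Delta\le c\,2^{k/2}$, and on linear ones with $\Delta\le c\,2^k/k^2$. For general $\lambda$, order $\Delta^{-2/k}$ is reached in [11]. It also follows from the counting local lemma of Liu, Wang, Yin, Zhang and Zhou [9] (see also [7]). That result requires $4\mathrm e\,p(D+1)^2\le1$, where $p$ bounds the probability of violating a constraint and $D$ is the dependency degree.

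For hardness we use a theorem of Sly and Sun. Consider the two-spin system on a graph in which a vertex set has weight $\Lambda$ for each of its vertices and $\beta$ for each edge inside it.

**Theorem 2.1 ([15])** *Let $D\ge3$, $\Lambda>0$ and $0\le\beta<1$. Let $r$ be the positive fixed point of $\phi(r)=\Lambda((1+\beta r)/(1+r))^{D-1}$. If $|\phi'(r)|>1$ then the partition function of this system on $D$-regular graphs has no FPRAS, unless NP = RP.*

The construction in the next proof is not new. It is that of [1] and of Qiu and Wang [13], and we record what it gives for general $\lambda$.

**Theorem 2.2** *Let $1\le j\le k/2$ and $D\ge3$. Put $p=\lambda/(1+\lambda)$ and $s=1/(1-p^j)$. If $(D-1)p^{k-j}>s\,\mathrm e^s$ then, unless NP = RP, there is no FPRAS for $Z(\lambda)$ on $k$-uniform hypergraphs with $\Delta_1\le D$ and $\Delta_{j+1}\le1$.*

**Proof.** Take a $D$-regular graph and replace each vertex by a block of $j$ vertices. Replace each edge by the union of its two blocks and $k-2j$ new vertices. The resulting hypergraph has the required codegrees. By recording which blocks are fully occupied we obtain, up to a known factor, the two-spin system with $\Lambda=p^j/(1-p^j)$ and $\beta=1-b$, where $b=p^{k-2j}$.

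Let $x=r/(1+r)$, so that $x\le p^j$, and let $t=(D-1)bx/(1-bx)$. Then $|\phi'(r)|=t(1-x)$. If this is at most 1 then $t\le s$. Moreover
$$x=(1-x)\Lambda(1-bx)^{D-1}\ge p^j\mathrm e^{-t}.$$
Hence $(D-1)p^{k-j}\le(D-1)bx\,\mathrm e^t\le s\,\mathrm e^s$, contrary to assumption. So Theorem 2.1 applies. □

## 3 A new coupling for independent sets in hypergraphs

Say that $G$ is *$\lambda$-admissible* if $\lambda\le1$ and no edge contains two disjoint heavy sets. This property is preserved when a vertex and its edges are deleted. Call a set *light* if it has no heavy subset. However an edge of an admissible hypergraph is split into two parts, one of the parts is light.

Let $X,Y$ be independent sets, let $R=X\cup Y$, and fix a vertex $v$ and an ordering of $E$. We look for a set $C$ containing $v$ on which $X$ and $Y$ can be exchanged. Given $C$, call an edge $e$ *active* if $e\cap C$ is nonempty and is contained in $X$ or in $Y$. The *search* starts with $C=\{v\}$ and repeats the following procedure until every active edge has been tested:

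- (i) take the first active edge $e$ which has not been tested,
- (ii) test whether $e\subseteq R$,
- (iii) if the test succeeds, replace $C$ by $C\cup e$.

For the final set $C$, define the *switch* of $(X,Y)$ by
$$X'=(X\setminus C)\cup(Y\cap C),\qquad Y'=(Y\setminus C)\cup(X\cap C).$$
Exchanging a cluster between two independent samples is an idea of van den Berg [16]. Testing one constraint at a time resembles the coupling of Wang and Yin [17]. The new ingredient is the estimate for $|C|$ in Theorem 3.1.

**Lemma 3.1** *The sets $X'$ and $Y'$ are independent, and the search on $(X',Y')$ makes the same tests, with the same results, as the search on $(X,Y)$. Hence the switch is an involution which preserves $|X|+|Y|$.*

**Proof.** Suppose that $X'$ contains an edge $e$. Then $e$ meets $C$ and $e\cap C\subseteq Y$, so $e$ is active and has been tested. Since $e\subseteq R$, the test succeeded. Thus $e\subseteq C$, and so $e\subseteq Y$, a contradiction. The same argument applies to $Y'$. The switch changes neither $R$ nor the activity of any edge at any stage, so the two searches agree. □

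Now draw $X$ from $\pi$ and, independently, draw $Y$ from a local distribution $\nu$. The reader may first think of the case $\nu=\pi$. Put $\mu=2\lambda+\lambda^2$, which is the total weight of the three ways in which a vertex can belong to $R$. Note that $\mu\le3\lambda$.

Suppose that an event $\mathcal A$ is preserved by deleting vertices of $S$ from $X$ or $Y$. By deleting these vertices and using (b), we obtain
$$\Pr[\mathcal A,\ S\subseteq X]\le\lambda^{|S|}\Pr[\mathcal A],\qquad\Pr[\mathcal A,\ S\subseteq R]\le\mu^{|S|}\Pr[\mathcal A].\tag{2}$$
The first inequality also holds for $Y$. Here we need a local set, of size at most the order of $\nu$, which determines $\mathcal A$ and contains $\Gamma(S)$.

**Theorem 3.1** *Let $G$ be $\lambda$-admissible, with maximum degree at most $\Delta$. There are constants $A,\delta>0$, depending only on $k$ and $\Delta$, with the following property. If $m\ge1$ and $\nu$ has order $k^3\Delta^2m$, then the search makes $m$ successful tests with probability at most $A\exp(-\delta m)$.*

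**Proof.** Stop the search at its $m$th success, so that $|C|\le km$. Each use of (b) or (2) below takes place in a set $\Gamma(\Gamma(U))$, where $U$ is local and $|U|\le km$. The order of $\nu$ is therefore large enough.

A *history* $\tau$ records the tests made so far, their results, and the sets $X\cap C$ and $Y\cap C$. The histories form a finite forest, with one root for each of the four states of $v$. When $e$ is tested, write $g=e\setminus C$. This set is nonempty, as $X$ and $Y$ are independent. Call the test *light* if $g$ is light.

For a history $\tau$, let $F$ be the set of edges which have failed light tests. Let $\ell$ be the number of successes, and let $W$ be the sum of $\mu^{|g|}$ over all tests which were not light. Define the event
$$\mathcal D(C,F)=\{R\cap C=\emptyset,\text{ and }e\not\subseteq R\cup C\text{ for all }e\in F\},$$
and put
$$M(\tau)=\lambda^{|X\cap C|+|Y\cap C|}\Pr[\mathcal D(C,F)].$$
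Deleting $C$ from both sets maps the pairs with history $\tau$ injectively into $\mathcal D(C,F)$. Hence $\Pr[\tau]\le M(\tau)$.

Let $z=1+2^{-k}$ and $\Psi(\tau)=M(\tau)z^\ell\exp(-zW)$. We claim that the sum of $\Psi$ over the children of $\tau$ is at most $\Psi(\tau)$. Let $e$ be the next edge tested, and write $\mathcal D=\mathcal D(C,F)$ and $\mathcal D'=\mathcal D(C\cup g,F)$.

Suppose first that the test is not light. Failure leaves $M$ unchanged. Since $\mathcal D'\subseteq\mathcal D$, the values of $M$ at the successful children sum to at most $\mu^{|g|}M(\tau)$. The claim follows from $1+z\mu^{|g|}\le\exp(z\mu^{|g|})$.

Suppose next that the test is light. Failure replaces $\Pr[\mathcal D]$ by $\Pr[\mathcal D]-\Pr[\mathcal D,\ g\subseteq R]$. Given a pair in $\mathcal D'$, we may insert the vertices of $g$ into $X$ and $Y$ in any way, unless some edge $f$ meeting $g$ has $f\setminus g$ contained in $X$ or in $Y$. The event $\mathcal D'$ is preserved by deletions. So, by (2), the exceptional pairs form a proportion of $\mathcal D'$ which is at most
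$$2\sum_{f:\ f\cap g\ne\emptyset}\lambda^{|f\setminus g|}\le2\sum_{\emptyset\ne S\subseteq g}w(S)\le2^k24^{-k}\le2^{-k}.$$
Therefore
$$\Pr[\mathcal D,\ g\subseteq R]\ge(1-2^{-k})\,\mu^{|g|}\Pr[\mathcal D'].\tag{3}$$

Now consider the successful children. As $e$ is active, we may assume that $e\cap C\subseteq X$. Then no child has $g\subseteq X$. The states of $g$ which are excluded in this way have total weight $(\lambda+\lambda^2)^{|g|}\ge2^{1-k}\mu^{|g|}$. Apart from a factor common to all the children, the successful ones therefore contribute at most
$$z(1-2^{1-k})\,\mu^{|g|}\Pr[\mathcal D']\le(1-2^{-k})\,\mu^{|g|}\Pr[\mathcal D'].$$
By (3), this is at most the amount lost on failure. The claim is proved.

The values of $\Psi$ at the roots sum to at most 4. Put $d=2^{-k}/12$. Since $\log z\ge\frac78\,2^{-k}$ and $z\le\frac54$, we obtain
$$\Pr[\ell=m,\ W\le3dm]\le4z^{-m}\exp(3zdm)\le4\exp(-2^{-k-1}m).\tag{4}$$

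It remains to bound $W$. Let $g_0=\{v\}$, and let $g_i$ be the set added at the $i$th success. Put $C_i=g_0\cup\dots\cup g_i$ and $C_{-1}=\emptyset$. Let $W_i$ be the sum of $\mu^{|e\setminus S|}$ over all edges $e$ and all light sets $S\subseteq e$ such that
$$S\cap g_i\ne\emptyset,\qquad S\subseteq R\setminus C_{i-1}.$$
If a test is not light then, by admissibility, $S=e\cap C$ is light. By charging the test to the first $g_i$ which meets $S$, we see that $W\le\sum_{i<m}W_i$. Each term of $W_i$ is at most $3^kw(S)\le1$. Hence $W_i\le b$, where $b=2^kk\Delta$.

Partition $V$ into $\chi=(k\Delta)^4$ classes, so that distinct vertices in the same class are at distance at least 5. Give $g_i$ the class of its first vertex. The sets $\Gamma(g_i)$ belonging to one class are then disjoint. Fix a class. Whenever a set $g_i$ of this class is found, also reveal $X$ and $Y$ on $\Gamma(g_i)$, which determines $W_i$.

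Consider the information available just before $\Gamma(g_i)$ is revealed. It is preserved by deleting vertices of $\Gamma(g_i)\setminus C_i$. We apply (2) to each set $S\setminus g_i$, and write $T=S\cap g_i$. The conditional expectation of $W_i$ is then at most
$$\sum_{\substack{\emptyset\ne T\subseteq g_i\\T\text{ light}}}\ \sum_{e\supseteq T}(2\mu)^{|e\setminus T|}\le2^{k-1}6^{k-1}24^{-k}=d.$$
So the conditional expectation of $\exp(W_i/b)$ is at most $\exp(2d/b)$. By Markov's inequality, the sum of $W_i-2d$ over the indices $i<m$ in this class exceeds $dm/\chi$ with probability at most $\exp(-dm/(\chi b))$. Summing over the classes gives
$$\Pr[\ell=m,\ W>3dm]\le\chi\exp(-dm/(\chi b)).$$
Together with (4), this proves the theorem. □

**Theorem 3.2** *Fix $k$, $\Delta$ and $\lambda\le1$. There is an FPTAS for $Z(\lambda)$ on $\lambda$-admissible hypergraphs with edges of size at most $k$ and maximum degree at most $\Delta$.*

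**Proof.** Given a vertex $v$, compute any local distribution $\nu$ of order $k^3\Delta^2m$. Consider the searches which finish with fewer than $m$ successes, and reveal $X$ and $Y$ on $\Gamma(C)$. The proof of Lemma 3.1 applies to the hypergraph induced on this set. So the switch is an involution on these outcomes, and by (b) it preserves their probabilities. It also interchanges the events $v\in X$ and $v\in Y$. Theorem 3.1 now gives
$$\big|\Pr[v\notin X]-\Pr[v\notin Y]\big|\le A\exp(-\delta m).$$
Taking $m=O(\log(n/\varepsilon))$, we compute $\Pr[v\notin X]$ with error at most $\varepsilon/(8n)$ in polynomial time. This probability is at least $1/2$, and it equals the ratio of the partition functions of $G-v$ and $G$. Deleting the vertices in turn and multiplying the estimates gives the result. □

**Remark 3.1** For graphs, admissibility says that no two vertices of degree greater than $1/(576\lambda)$ are adjacent. Liu and Lu [10] showed that, for counting independent sets in bipartite graphs, a degree bound on one side is enough. Theorem 3.2 can be seen as a hypergraph analogue of their result.

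### 3.1 Comparing upper and lower bounds on the threshold

**Theorem 3.3** *Fix $k\ge2$ and integers $D_1\ge\dots\ge D_{k-1}\ge1$, and define $\lambda^*$ by (1). Consider $k$-uniform hypergraphs with $\Delta_j\le D_j$ for all $j$, and fix $\lambda$.*

- *(i) If $\lambda\le\lambda^*/576$ then there is an FPTAS for $Z(\lambda)$.*
- *(ii) If $32\lambda^*\le\lambda\le1$ then there is no FPRAS for $Z(\lambda)$, unless NP = RP.*

**Proof.** In case (i), a set $S$ of size $j\le k/2$ satisfies
$$w(S)\le D_j\lambda^{k-j}\le576^{-(k-j)}\le24^{-k}.$$
Thus every heavy set has more than $k/2$ vertices, and no edge contains two disjoint ones. Theorem 3.2 applies.

In case (ii), let $j$ attain the minimum in (1) and put $D=D_j$. Then $D\ge32$ and $\lambda/(1+\lambda)\ge16\lambda^*$. In the notation of Theorem 2.2 we have $s\le2$ and
$$(D-1)p^{k-j}\ge\tfrac{31}{32}\,16^{k-j}>2\mathrm e^2.$$
The hypergraphs in that theorem satisfy all the codegree bounds. □

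Taking every $D_j$ equal to $\Delta$ gives $\lambda^*=\Delta^{-1/\lceil k/2\rceil}$. So edges of size $2s-1$ and edges of size $2s$ give thresholds of the same order. If, in addition, distinct edges share at most $j$ vertices, where $j\le k/2$, then $\lambda^*=\Delta^{-1/(k-j)}$. Allowing overlaps larger than $k/2$ does not lower the order of the threshold any further.

## 4 A Markov chain for general constraints

Now let $V$ be a set of variables with values in a finite set $Q$. Let $p$ be a product distribution on $Q^V$, with positive rational marginals. Each *constraint* forbids some assignments to its *scope*, which is a set of at most $k$ variables. We use the same letter for a constraint and its scope. Each variable belongs to at most $\Delta$ constraints. Let $\pi$ be $p$ conditioned on satisfying every constraint.

Let $\rho$ be the largest probability under $p$ that a constraint is violated, given an assignment to at most $k/2$ of its variables.

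**Theorem 4.1** *Fix $k\ge2$, $\Delta$ and $Q$. On instances with $\Delta\rho\le2^{-5k^2}$, one can sample from $\pi$ within total variation distance $\varepsilon$ in time polynomial in the input size and $\varepsilon^{-1}$. There is also an FPRAS for the probability under $p$ that all constraints are satisfied.*

We first adapt the search. It now starts from a set $C_0$ of at most $k$ variables. It tests pairs $(e,\alpha)$, where $\alpha$ is an assignment forbidden by $e$. Such a pair is active if $e\cap C\ne\emptyset$ and $\alpha$ agrees on $e\cap C$ with $X$, or agrees there with $Y$. The test succeeds if $\alpha(u)\in\{X(u),Y(u)\}$ for all $u\in e$, and then $e$ is added to $C$.

The proof of Lemma 3.1 shows that exchanging $X$ and $Y$ on $C$ is an involution $(X,Y)\mapsto(X',Y')$ which preserves $\pi\times\pi$. Put
$$\theta=2^{-k/2},\qquad\eta=\theta/(4k),\qquad K=2/\eta.$$
The hypothesis of Theorem 4.1 implies that
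$$20k^2(2K)^k\Delta\rho\le\theta.\tag{5}$$

**Lemma 4.1** *Assume (5). If $X$ and $Y$ are drawn independently from $\pi$, then the search makes $m$ successful tests with probability at most $K^k\exp(-\theta m/5)$.*

**Proof.** There is no longer a vacant state, so conditioning on many failed tests might force a variable to take a particular value. We avoid this by ignoring the failed tests at a random proportion $\eta$ of the variables.

For $U\subseteq V$, choose $X$ and $Y$ on $U$ independently from $p$, and *mark* each variable independently with probability $\eta$. A *side condition* forbids some values of $(X,Y)$ on a subset of $U$. It is *broken* if a forbidden value occurs and no variable of that subset is marked. For a family $F$ of side conditions, let $Z(U,F)$ be the probability that $X$ and $Y$ satisfy all constraints inside $U$ and no member of $F$ is broken. Let $F-S$ consist of the members of $F$ which do not involve $S$. We claim that
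$$Z(U\setminus S,F-S)\le K^{|S|}Z(U,F).\tag{6}$$
This implies that, given the event which defines $Z(U,F)$, we have
$$\Pr[X=\sigma\text{ on }S]\le K^{|S|}p(\sigma),\tag{7}$$
and similarly for $Y$.

We prove (6) by induction on $|U|$, and it suffices to take $S=\{u\}$. Condition on the event which defines $Z(U\setminus S,F-S)$. If $u$ is marked then no side condition involving $u$ is broken. By (7) for the smaller set, $X$ or $Y$ violates a constraint containing $u$ with probability at most $2\Delta K^k\rho\le1/2$. Hence $Z(U,F)\ge(\eta/2)Z(U\setminus S,F-S)$, as claimed.

Stop the search at its $m$th success, so that $|C|\le km$. Call a test *light* if $g=e\setminus C$ has at most $k/2$ variables. Given a history $\tau$, the failure of each light test defines a side condition on $V\setminus C$, by substituting the known values on $C$. Let $F$ be the family of these conditions, and put
$$M(\tau)=p(X|_C)\,p(Y|_C)\,\frac{Z(V\setminus C,F)}{Z(V,\emptyset)}.$$
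Then $\Pr[\tau]\le M(\tau)$. By (6), the values of $M$ at the roots sum to at most $K^k$. Let $z=1+\theta/2$, and again let $\ell$ count the successes.

Let $(e,\alpha)$ be the next test, and write $U=V\setminus C$. Let $\Sigma$ be the set of values $\sigma$ of $(X,Y)$ on $g$ for which the test succeeds. For $\sigma\in\Sigma$ put
$$a(\sigma)=p(\sigma)\,Z(U\setminus g,F/\sigma).$$
Here $p(\sigma)$ is the probability of $\sigma$ under $p\times p$, and $F/\sigma$ is obtained by substituting $\sigma$ and treating $g$ as unmarked.

Suppose that the test is light. Every constraint meets $g$ in at most $k/2$ variables. Given the event which defines $Z(U\setminus g,F/\sigma)$, it follows from (7) that assigning $\sigma$ to $g$ violates a constraint with probability at most $k\Delta K^k\rho\le\theta/4$. Also $g$ is unmarked with probability at least $1-\theta/4$. So failure reduces $Z(U,F)$ by at least $(1-\theta/2)\sum_\sigma a(\sigma)$.

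The number $a(\sigma)$ is unchanged when $X(u)$ and $Y(u)$ are exchanged at a single variable $u\in g$. These exchanges partition $\Sigma$ into orbits of size at most $\theta^{-1}$. If, say, $\alpha$ agrees with $X$ on $e\cap C$, then each orbit contains an element with $X=\alpha$ on $g$, and this element cannot occur. So the values $a(\sigma)$ of the successful children sum to at most $(1-\theta)\sum_\sigma a(\sigma)$. Since $z(1-\theta)\le1-\theta/2$, a light test does not increase the sum of $Mz^\ell$.

Suppose instead that the test is not light. Since $F/\sigma$ contains $F-g$, inequality (6) gives
$$\sum_\sigma a(\sigma)\le(2K)^kp(\alpha|_g)\,Z(U,F).$$
Let $W$ be the sum of $(2K)^kp(\alpha|_g)$ over such tests. As in Theorem 3.1, the sum of $Mz^\ell\exp(-zW)$ never increases.

Each test which is not light has $|e\cap C|<k/2$. For a given constraint $e$, the set $e\cap C$ takes at most $k$ nonempty values during the search. For each of these values, the active pairs $(e,\alpha)$ satisfy $\sum_\alpha p(\alpha|_g)\le2\rho$. At most $km\Delta$ constraints meet $C$, so (5) gives
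$$W\le2k^2(2K)^k\Delta\rho\,m\le\theta m/10.$$
The lemma follows, as $z\le2$ and $\log z\ge2\theta/5$. □

A small switch does not show that a chain mixes from every state. It does show that the chain forgets a local conditioning, which is enough for sampling. (See [6] for a related use of weak Poincaré inequalities with annealing.)

Let $P$ be a transition matrix which is reversible with respect to $\pi$ and has nonnegative eigenvalues. Write $\mathcal E(f)=\langle f,(I-P)f\rangle$, where inner products and norms are those of $L^2(\pi)$.

**Lemma 4.2** *Let $X,Y$ be independent samples from $\pi$. Suppose that*
$$\mathbf E\,|f(X)-f(X')|\le\delta+B\sqrt{\mathcal E(f)}\tag{8}$$
*whenever $|f|\le1$. Let $\mathcal A$ be an event determined by $C_0$, and let $h=\mathbf 1_{\mathcal A}-\pi(\mathcal A)$. Then $\|P^th\|^2\le\delta+B/\sqrt t$ for all $t\ge1$.*

**Proof.** Let $f=P^{2t}h$. Then $|f|\le1$ and $\mathcal E(f)\le\max_{0\le x\le1}x^{4t}(1-x)\le1/t$. The switch preserves $\pi\times\pi$, and $Y'$ agrees with $X$ on $C_0$. Hence
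$$\|P^th\|^2=\langle h,f\rangle=\mathbf E\big[(\mathbf 1_{\mathcal A}(X)-\mathbf 1_{\mathcal A}(Y))f(X)\big]=\mathbf E\big[\mathbf 1_{\mathcal A}(X)(f(X)-f(X'))\big].$$
Now apply (8). □

**Proof of Theorem 4.1.** Begin with a sample from $p$, and add the constraints one at a time. Let $\pi$ denote the current distribution, let $C_0$ be the scope of the next constraint, and let $\mathcal A$ be the event that this constraint is satisfied. By (5) and (7), $\pi(\mathcal A)\ge1/2$.

Consider the sets $U\supseteq C_0$ of size at most $km$ in which every variable is joined to $C_0$ by a path inside $U$. Their number is $N=\exp(O(m))$. Let $P$ be the chain which chooses one of these sets uniformly at random and resamples it from $\pi$, conditional on the other variables. Then $\mathcal E(f)=N^{-1}\sum_U\|f-f_U\|^2$, where $f_U$ is the conditional expectation of $f$ given the variables outside $U$.

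If the search ends with $C=U$ then $f_U(X)=f_U(X')$. So this case contributes at most $2\|f-f_U\|$ to the left side of (8). By Lemma 4.1 and the Cauchy–Schwarz inequality, (8) holds with $\delta=2K^k\exp(-\theta m/5)$ and $B=2N$.

Given a sample from $\pi$, accept it if it lies in $\mathcal A$. Otherwise run $P$ for $t$ steps and try again, for at most $J$ rounds. After one unsuccessful round the unnormalised density of the sample is $1-\pi(\mathcal A)-P^th$. The output is therefore within $J\|P^th\|+2^{-J}$ of $\pi(\cdot\mid\mathcal A)$ in total variation distance.

By Lemma 4.2, we can make this error at most $\varepsilon/(n\Delta)$ with $J,m=O(\log(n/\varepsilon))$ and $t$ polynomial in $n/\varepsilon$. There are at most $n\Delta$ constraints and the errors add, so we have the required sampler. Estimating each $\pi(\mathcal A)$ from samples and multiplying the estimates gives an FPRAS in the standard way [8]. □

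A *$q$-colouring* of a hypergraph assigns one of $q$ colours to each vertex so that no edge is monochromatic. For $k$-uniform hypergraphs we have $\rho=q^{-\lceil k/2\rceil}$, which gives the following.

**Corollary 4.1** *Fix $k,q,\Delta$ with $\Delta\le2^{-5k^2}q^{\lceil k/2\rceil}$. There is an FPRAS for the number of $q$-colourings of a $k$-uniform hypergraph with maximum degree at most $\Delta$.*

**Remark 4.1** For even $k\ge4$ and even $q\ge4$, the problem is hard when $\Delta\ge5q^{k/2}$ [4]. Corollary 4.1 shows that order $q^{k/2}$ is not the threshold when $k$ is odd. For $k=3$ our condition is $\Delta\le cq^2$. The complete 3-uniform hypergraph on $2q+1$ vertices has degree less than $2q^2$, and has no $q$-colouring.

## 5 Sampling with the insert/delete chain

We return to independent sets. Consider the following procedure. Start with no vertices and the empty independent set. Add the vertices of $G$ one at a time, and after each addition run the insert/delete chain for $t$ steps on the current induced subhypergraph.

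**Theorem 5.1** *In each of the following cases there is a polynomial $t=t(n/\varepsilon)$ for which the output is within total variation distance $\varepsilon$ of $\pi$.*

- *(i) $G$ is $\lambda$-admissible. Here the polynomial depends on $k$ and $\Delta$.*
- *(ii) $G$ is 3-uniform and $\lambda\le1/(10\sqrt\Delta)$. Here the polynomial does not depend on $\Delta$ or $\lambda$.*

**Proof.** Let $\pi$ now refer to the current subhypergraph, and let $v$ be the vertex just added. The previous stationary distribution is $\pi(\cdot\mid\mathcal A)$, where $\mathcal A$ is the event that $v$ is vacant. Since $\pi(\mathcal A)\ge1/2$, the chain started from this distribution is within $\|P^th\|$ of $\pi$ after $t$ steps. The errors from the $n$ stages add. By Lemma 4.2, it is enough to prove (8) for the search of Section 3, with $\delta=\varepsilon^2/(2n^2)$ and $B$ polynomial in $n/\varepsilon$.

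Let $\varphi(x)=\max_{u\in x}|f(x)-f(x\setminus\{u\})|$, with $\varphi(\emptyset)=0$. As $\lambda\le1$, we have $\|\varphi\|^2\le2n\,\mathcal E(f)$. Note that $X\setminus C=X'\setminus C$. So, for any event $\mathcal G$ which is preserved by the switch,
$$\mathbf E\,|f(X)-f(X')|\le2\Pr[\mathcal G^c]+2\,\mathbf E\big[\mathbf 1_{\mathcal G}\,|f(X)-f(X\setminus C)|\big].\tag{9}$$

In case (i), let $\mathcal G$ be the event that there are fewer than $m$ successes. On this event $|f(X)-f(X\setminus C)|\le\sum_{S\subseteq X\cap C}\varphi(X\setminus S)$. There are $\exp(O(m))$ possible sets $S$, and each satisfies
$$\mathbf E\big[\mathbf 1_{S\subseteq X}\,\varphi(X\setminus S)\big]\le\lambda^{|S|}\,\mathbf E\,\varphi(X)\le\|\varphi\|.$$
The result follows from Theorem 3.1, with $m=O(\log(n/\varepsilon))$.

In case (ii) we have $\lambda\le1/10$, $\mu\le2.1\lambda$ and $\Delta\lambda^2\le1/100$. Let $O$ be the set of vertices $u$ for which a test with $g=\{u\}$ has failed. Later tests with the same $g$ must also fail, and we ignore them. Let $a$ be the number of tests with $|g|=2$, so that $a\le\Delta|C|$. Put $\Phi=|C|+\lambda|O|$.

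Given that $u$ and any other specified vertices are vacant, (2) shows that $u$ cannot be inserted with probability at most $\Delta\lambda^2$. So all of $O$ is vacant with probability at most $(1+0.99\lambda)^{-|O|}$. It follows that
$$\Pr[\tau]\le M(\tau)=\lambda^{|X\cap C|+|Y\cap C|}(1+0.99\lambda)^{-2|O|}.$$
Let $\Psi=M\exp(\Phi/4)(1+7.3\lambda^2)^{-a}$. A test with $|g|=1$ has at most one successful child, so it multiplies the sum of $\Psi$ by at most
$$\exp(\lambda/4)(1+0.99\lambda)^{-2}+\lambda\exp(1/4).$$
This is a convex function of $\lambda$ which is at most 1 at $\lambda=0$ and at $\lambda=1/10$. Hence it is at most 1 throughout. A test with $|g|=2$ does not increase the sum either, as $\mu^2\exp(1/2)\le7.3\lambda^2$. The values of $\Psi$ at the roots sum to less than 2, and $\Psi\ge M\exp(\Phi/8)$. Thus $\Phi$ reaches $r$ with probability at most $2\exp(-r/8)$.

Let $\mathcal G$ be the event that the search ends with $\Phi<r$. On this event, the sum of $\mu^{|g|}$ over all tests is at most
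$$\mu(|O|+|C|)+\Delta\mu^2|C|\le2.1r.$$
Let $g_0,\dots,g_\ell$ be the sets found by the search. For $i\le\ell$, obtain $X_i$ and $Y_i$ by deleting $g_{i+1},\dots,g_\ell$ from $X$ and $Y$. The search on $(X_i,Y_i)$ agrees with the search on $(X,Y)$ until $g_i$ has been found. The pair $(X,Y)$ is determined by $(X_i,Y_i)$ and the rest of the history.

Give each such continuation the weight $\lambda^{|X\setminus X_i|+|Y\setminus Y_i|}$. The outcomes of a single test have total weight at most $1+\mu^{|g|}$. So the continuations which end in $\mathcal G$ have total weight at most $\exp(2.1r)$. Therefore
$$\Pr[\mathcal G,\ \ell\ge i,\ X_i=x]\le\exp(2.1r)\,\pi(x).$$
Deleting $g_i$ from $X_i$ removes at most two vertices, so it changes $f$ by at most $\varphi(X_i)+\sum_{u\in X_i}\varphi(X_i\setminus\{u\})$. Summing over $i<r$, we find that the last expectation in (9) is at most $r\exp(2.1r)(n+1)\|\varphi\|$. Taking $r=8\log(8n^2/\varepsilon^2)$ completes the proof. □

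**Remark 5.1** By the standard reduction [8], Theorem 5.1(ii) gives an FPRAS for $Z(\lambda)$ on all 3-uniform hypergraphs with $\lambda\le1/(10\sqrt\Delta)$. Theorem 2.2 gives hardness for $\lambda\ge(1+o(1))\sqrt{\mathrm e/\Delta}$, $\lambda\le 1$, as $\Delta\to\infty$. For large $\Delta$ these bounds differ by a factor of less than 17. We do not know the correct constant.

## References

[1] I. Bezáková, A. Galanis, L. A. Goldberg, H. Guo, and D. Štefankovič, *Approximation via correlation decay when strong spatial mixing fails*, SIAM Journal on Computing, 48 (2019).

[2] M. Bordewich, M. Dyer, and M. Karpinski, *Path coupling using stopping times and counting independent sets and colorings in hypergraphs*, Random Structures and Algorithms, 32 (2008).

[3] M. Dyer and C. Greenhill, *On Markov chains for independent sets*, Journal of Algorithms, 35 (2000).

[4] A. Galanis, H. Guo, and J. Wang, *Inapproximability of counting hypergraph colourings*, ACM Transactions on Computation Theory, 14 (2023).

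[5] J. Hermon, A. Sly, and Y. Zhang, *Rapid mixing of hypergraph independent sets*, Random Structures and Algorithms, 54 (2019).

[6] B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu, *Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses*, in 57th Annual Symposium on Theory of Computing, ACM, 2025.

[7] V. Jain, C. Mizgerd, and H. T. Pham, *A general counting and sampling Lovász local lemma*, arXiv:2609.23671 (2026).

[8] M. Jerrum and A. Sinclair, *The Markov chain Monte Carlo method: an approach to approximate counting and integration*, in D. Hochbaum, ed., Approximation Algorithms for NP-Hard Problems, PWS, 1996.

[9] H. Liu, C. Wang, Y. Yin, Y. Zhang, and C. Zhou, *A counting and sampling Lovász local lemma*, arXiv:2608.08616 (2026).

[10] J. Liu and P. Lu, *FPTAS for #BIS with degree bounds on one side*, in 47th Annual Symposium on Theory of Computing, ACM, 2015.

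[11] J. Liu, C. Wang, Y. Yin, and Y. Yu, *Phase transitions via complex extensions of Markov chains*, in 57th Annual Symposium on Theory of Computing, ACM, 2025.

[12] A. Moitra, *Approximate counting, the Lovász local lemma, and inference in graphical models*, Journal of the ACM, 66 (2019).

[13] G. Qiu and J. Wang, *Inapproximability of counting independent sets in linear hypergraphs*, Information Processing Letters, 184 (2024).

[14] A. Sly, *Computational transition at the uniqueness threshold*, in 51st Annual Symposium on Foundations of Computer Science, IEEE, 2010.

[15] A. Sly and N. Sun, *Counting in two-spin models on d-regular graphs*, The Annals of Probability, 42 (2014).

[16] J. van den Berg, *A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet*, Communications in Mathematical Physics, 152 (1993).

[17] C. Wang and Y. Yin, *A sampling Lovász local lemma for large domain sizes*, in 65th Annual Symposium on Foundations of Computer Science, IEEE, 2024.

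[19] D. Weitz, *Counting independent sets up to the tree threshold*, in 38th Annual Symposium on Theory of Computing, ACM, 2006.
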